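# Weak sense subsolutions of an Isaacs equation and importance sampling without mollification: Critical moments and a characterization of the Gaussian law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dupuis and Wang showed that classical subsolutions of an Isaacs equation yield efficient importance sampling schemes. The subsolutions that arise naturally have kinks, and they are mollified before use. The present paper studies what happens when this step is omitted. The model is a discrete time Markov recursion in $\mathbb R^d$ on a finite horizon, whose log-moment generating function is finite, continuous and bounded in the state. For a class of Lipschitz subsolutions that contains the semiconcave ones, we prove that the moment of order $1+1/d$ of the unmollified estimator always decays at least at the rate predicted by the subsolution. Hence subexponentially many samples suffice whenever the subsolution has the optimal initial value.

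For sums of nondegenerate iid vectors we compute the worst loss in the decay rate exactly. The large deviation optimal feedback has an asymptotically optimal $p$th moment for all Lipschitz terminal costs if and only if $p\le 1+1/s$. Here $s\in[1,d]$ is the supremum of the Minkowski asymmetries of the sections of the log-moment generating function. In particular, the usual second moment criterion holds for all such costs if and only if $d=1$ or the increments are Gaussian.

## 1 Introduction and background

Dupuis and Wang [9] identified the best performance of dynamic importance sampling with the value of a differential game. In [10, 11] they showed that any classical subsolution of the associated Isaacs equation defines a scheme, and that the initial value of the subsolution bounds the decay rate of the second moment. The subsolutions one can write down, however, are usually minima of smooth functions. The large deviation value function also has kinks, wherever the rare event has several optimal ways to occur. The method of [10] therefore has two steps: find a weak sense subsolution, and then mollify it.

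Whether the second step is needed has remained unclear. Dean and Dupuis [5] point out that splitting requires only a viscosity subsolution, while the theory of importance sampling asks for more. In [8] a viscosity solution gives an inefficient scheme for a queueing network, but the cause there is a boundary condition. On the other side, the "universal" scheme of [10, Section 4.7] uses a discontinuous control for Gaussian sums and is asymptotically optimal. For small noise diffusions, Vanden-Eijnden and Weare [17] proposed to simulate with the optimal feedback of the large deviation problem itself. Bezemek and Heldman [2] note that the efficiency proof in [17] does not reach discontinuities more complicated than a single curve, and they describe the role of regularity as an open problem.

This paper answers the question, on the logarithmic scale, for discrete time problems with a finite horizon and everywhere finite moment generating functions. The subsolutions allowed are those of Definition 2.1. There are three conclusions.

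1. **Mollification is not needed for a subexponential sample size.** The unmollified scheme attains the predicted rate for the moment of order $1+1/d$, whatever the increments and however complicated the kinks.
2. **It can be needed for the variance.** For every nondegenerate non-Gaussian random walk in dimension $d\ge2$, there is a smooth terminal cost for which the optimal feedback has exponentially large relative variance. For Gaussian increments, or when $d=1$, this happens for no Lipschitz cost.
3. **The critical moment is a geometric quantity.** For nondegenerate random walks it is $1+1/s$, where $s$ measures the asymmetry of the sections of the log-moment generating function. The worst loss beyond this moment has a finite dimensional formula.

Efficiency for general moments is discussed in [14], and the idea that variance can overstate the sample size is developed in [4, 1]. Our upper bound uses the weak convergence method [6], with a relaxation of the kind introduced for discontinuous statistics in [7]. The new ingredient is a reflection inequality for the tilts that meet at a kink. The Knaster–Kuratowski–Mazurkiewicz (KKM) lemma shows that this inequality is also the obstruction.

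Section 2 describes the model and states the theorems. Section 3 proves the upper bounds on moments, and Section 4 shows that they are sharp. Section 5 contains examples, including rare-event probabilities. One computation is deferred to an appendix.

## 2 Statement of the main results

### 2.1 Basic setup

Let $\mu(x,dy)$ be a stochastic kernel on $\mathbb R^d$, and put
$$H(x,\alpha)=\log\int e^{\langle\alpha,y\rangle}\mu(x,dy).$$
We assume throughout that $H$ is continuous and that $\sup_xH(x,\alpha)<\infty$ for every $\alpha$. Let $L(x,\cdot)$ be the convex conjugate of $H(x,\cdot)$. The process is
$$X_0=x,\qquad X_{j+1}=X_j+\tfrac1nY_{j+1},$$
where $Y_{j+1}$ has law $\mu(X_j,\cdot)$ given $\mathcal F_j=\sigma(Y_1,\dots,Y_j)$. The quantity to be estimated is
$$\theta_n(x)=E\exp\{-nF(X_n)\},\qquad F:\mathbb R^d\to\mathbb R\cup\{\infty\}.$$
Taking $F=0$ on $A$ and $F=\infty$ elsewhere gives $P\{X_n\in A\}$.

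A *scheme* chooses $\mathcal F_j$-measurable tilts $a_j\in\mathbb R^d$ and simulates $Y_{j+1}$ from $e^{\langle a_j,y\rangle-H(X_j,a_j)}\mu(X_j,dy)$. Its unbiased estimator is $Z^n=e^{-nF(X_n)}\Lambda_n$, where
$$\Lambda_m=\exp\sum_{j<m}\big[H(X_j,a_j)-\langle a_j,Y_{j+1}\rangle\big].$$
For $p>1$, the $p$th moment of $Z^n$ can be written under the original law as
$$V_p^n(x)=E\big[e^{-pnF(X_n)}\Lambda_n^{p-1}\big].$$
Define
$$\operatorname{Loss}_p(x)=\limsup_{n\to\infty}\frac1n\log\frac{V^n_p(x)}{\theta_n(x)^p}\ \ge 0 .$$
Asymptotic optimality in the usual sense means $\operatorname{Loss}_2(x)=0$.

By the *iid case* we mean that $\mu$ does not depend on $x$ and is not supported on a hyperplane. The following facts are then standard [3, 6]. The function $H$ is smooth and $D^2H$ is positive definite. The map $DH$ is a diffeomorphism onto an open convex set $U$, on which $L$ is smooth and $DL=(DH)^{-1}$. The function $L$ is lower semicontinuous and superlinear. For $\beta\in U$ the sublevel sets of $H-\langle\beta,\cdot\rangle$ are compact.

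### 2.2 The Isaacs equation and weak sense subsolutions

The Isaacs equation of [10] is
$$W_t+\sup_\alpha\inf_\beta\big[\langle DW,\beta\rangle+L(x,\beta)+\langle\alpha,\beta\rangle-H(x,\alpha)\big]=0 .$$
The supremum is attained at $\alpha=-DW/2$, and the equation reduces to $W_t=2H(x,-DW/2)$.

**Definition 2.1** A *weak sense subsolution/control* is a Lipschitz function $W$ on $\mathbb R^d\times[0,1]$, together with nonempty, uniformly bounded sets $\mathcal T(x,t)\subset\mathbb R^d$ for $t<1$, with the following properties.

(i) The graph of $\mathcal T$ is closed over $\mathbb R^d\times(0,1)$.

(ii) If $0<t<1$ and $\alpha\in\mathcal T(x,t)$, there is $r\ge2H(x,\alpha)$ such that
$$W(x',t')\le W(x,t)-2\langle\alpha,x'-x\rangle+r(t'-t)+o(|x'-x|+|t'-t|).$$

(iii) $W(\cdot,1)\le 2F$.

Any Lipschitz, locally semiconcave viscosity subsolution satisfying (iii) qualifies, with $\mathcal T$ read off from its superdifferential. Two examples in the iid case will be used repeatedly.

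CASE 1: *minima of affine solutions.* Let $c$ be continuous on a compact set $\mathcal K$, and put
$$W(x,t)=\min_{\alpha\in\mathcal K}\big[c(\alpha)-2\langle\alpha,x\rangle+2tH(\alpha)\big].\tag{2.1}$$
Properties (i) and (ii) hold with $\mathcal T(x,t)$ the set of minimizers. These are the functions constructed in [10, Sections 3.2 and 4.7].

CASE 2: *the value function.* Let $F$ be $\ell$-Lipschitz, and put
$$W(x,t)=2\min_\beta\big[F(x+(1-t)\beta)+(1-t)L(\beta)\big].\tag{2.2}$$
For $t<1$, a minimizer $\beta$ also minimizes the convex function $L+\ell|\cdot-\beta|$. Hence $\beta=DH(\alpha)$ for some $|\alpha|\le\ell$. Let $\mathcal T(x,t)$ be the set of these $\alpha$. Since the minimum may be restricted to this compact set of $\beta$, the function $W$ is Lipschitz, (i) holds, and $W(\cdot,1)=2F$.

For (ii), put $y=x+(1-t)\beta$. The function
$$(x',t')\mapsto 2F(y)+2(1-t')L\Big(\frac{y-x'}{1-t'}\Big)\tag{2.3}$$
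lies above $W$ and equals it at $(x,t)$. Its gradient there is $-2\alpha$ and its time derivative is $2H(\alpha)$. Finally, the theorems of Cramér and Varadhan give $-\frac1n\log\theta_n(x)\to W(x,0)/2$.

### 2.3 Importance sampling without mollification

An *unmollified scheme* is any scheme with $a_j\in\mathcal T(X_j,j/n)$. Ties may be broken by an arbitrary rule. In Case 1 it uses the tilt of the piece that is currently smallest. In Case 2 we call it the *optimal feedback*.

Its performance depends on the following quantities, computed from $H=H(x,\cdot)$ at a fixed state. For a compactly supported probability measure $\rho$ with mean $\bar\alpha$, let
$$\Gamma_p(\alpha,\rho)=H\big(p\bar\alpha-(p-1)\alpha\big)+(p-1)H(\alpha)-p\int H\,d\rho .\tag{2.4}$$
When $p=2$, the first argument is the reflection of $\alpha$ through $\bar\alpha$. Adding an affine function to $H$ does not change $\Gamma_p$. For a compact set $\mathcal K$, let
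$$\kappa_p(\mathcal K)=\sup_\rho\ \min_{\alpha\in\operatorname{supp}\rho}\Gamma_p(\alpha,\rho),\tag{2.5}$$
where $\rho$ ranges over probability measures whose support is an affinely independent subset of $\mathcal K$. Such a support has at most $d+1$ points. Point masses show that $\kappa_p\ge0$, and $\kappa_p$ increases with $\mathcal K$.

### 2.4 The main theorems

**Theorem 2.2** *Let $(W,\mathcal T)$ be a weak sense subsolution/control and let $p>1$. Every unmollified scheme satisfies*
$$\liminf_{n\to\infty}-\frac1n\log V_p^n(x)\ \ge\ \frac p2W(x,0)-\sup_{y,\ 0<t<1}\kappa_p(\mathcal T(y,t)),$$
*where $\kappa_p(\mathcal T(y,t))$ is computed from $H(y,\cdot)$. The supremum is zero in each of the following cases.*

*(a) $p\le1+1/d$.*

*(b) $p\le1+1/r$ for some $r\ge1$, and every $\mathcal T(y,t)$ has affine dimension at most $r$.*

*(c) $p\le2$, and every $\mu(y,\cdot)$ is Gaussian, possibly with singular covariance.*

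**Corollary 2.3** *Suppose in addition that $W$ has the optimal initial value, meaning $\liminf\frac1n\log\theta_n(x)\ge-W(x,0)/2$. Let $\varepsilon>0$, and let $\hat\theta_n$ be the average of $\lceil e^{\varepsilon n}\rceil$ independent samples of $Z^n$. Then*
$$E\big|\hat\theta_n/\theta_n(x)-1\big|^{1+1/d}\le e^{-\varepsilon n/d+o(n)} .$$

The next result shows that $\kappa_p$ is the exact worst-case price of omitting mollification.

**Theorem 2.4** *Consider the iid case, with $p>1$.*

*(a) Let $W$ be given by (2.1) with $\mathcal K$ affinely independent, and let $F=W(\cdot,1)/2$. Every unmollified scheme has $\sup_x\operatorname{Loss}_p(x)=\kappa_p(\mathcal K)$.*

*(b) For the optimal feedback, the supremum of $\operatorname{Loss}_p(x)$ over all $x$ and all $\ell$-Lipschitz $F$ equals $\kappa_p(\{|\alpha|\le\ell\})$.*

The *Minkowski asymmetry* $s(C)$ of a convex body $C\subset\mathbb R^d$ is the least $s>0$ such that $sC$ contains a translate of $-C$. It lies in $[1,d]$, and equals $d$ for a simplex [12]. A *section* of $H$ is a body
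$$C=\{\alpha:H(\alpha)-\langle\beta,\alpha\rangle\le c\},\qquad\beta\in U,\quad c>-L(\beta).$$
Let $s(\mu)$ be the supremum of $s(C)$ over all sections.

**Theorem 2.5** *Consider the iid case, with $p>1$.*

*(a) The optimal feedback has $\operatorname{Loss}_p(x)=0$ for all $x$ and all Lipschitz $F$ if and only if*
$$p\le1+\frac1{s(\mu)} .$$
*For every larger $p$ there is a smooth, compactly supported $F$ for which $\operatorname{Loss}_p>0$ on a nonempty open set of initial states.*

*(b) $s(\mu)=1$ if and only if $d=1$ or $\mu$ is Gaussian.*

*(c) $s(\mu)=d$ when $\mu$ is uniform on the vertices of a simplex.*

### 2.5 Discussion

At a smooth point of $W$, the usual verification argument controls the likelihood ratio. A path can, however, travel along a kink and cross it a number of times proportional to $n$. Each crossing can increase the likelihood ratio. Such paths are unlikely, and $\kappa_p$ measures whether their weight compensates for this in the $p$th moment. For Gaussian increments and $p=2$ the two effects balance exactly, which accounts for the success of [10, Section 4.7].

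Theorem 2.5 shows that neither the exponent $1+1/d$ nor the Gaussian exponent $2$ in Theorem 2.2 can be raised.

## 3 The verification argument

### 3.1 From a reflection inequality to a moment bound

**Proposition 3.1** *Let $(W,\mathcal T)$ be a weak sense subsolution/control, $p>1$ and $c\ge0$. Suppose that for every $y$ and $0<t<1$ there is a probability measure $\rho$ on $\mathcal T(y,t)$ with*
$$\Gamma_p(\alpha,\rho)\le c\quad\text{for all }\alpha\in\mathcal T(y,t).\tag{3.1}$$
*Then every unmollified scheme satisfies $\liminf-\frac1n\log V^n_p(x)\ge\frac p2W(x,0)-c$.*

PROOF. The letter $C$ denotes constants independent of $n$. Put
$$\psi(q,b)=\sup_z\log\int\exp\{q|y|1_{\{|y|\ge b\}}\}\,\mu(z,dy).$$
The assumption on $H$ implies that $\psi$ is finite and that $\psi(q,b)\to0$ as $b\to\infty$ for each $q>0$. Also $|H(z,\alpha)|\le\psi(|\alpha|,0)$.

*Step 1: a representation.* Let $\Phi_n=-\frac p2nW(X_n,1)+(p-1)\log\Lambda_n$. Then $V_p^n\le Ee^{\Phi_n}$ and $|\Phi_n|\le C(n+\sum_j|Y_j|)$. Let $\bar P$ be the probability measure with density proportional to $e^{\Phi_n}$.

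Consider the conditional law of $Y_{j+1}$ given $\mathcal F_j$ under $\bar P$. Let $v_j$ be its mean and $R_j$ its relative entropy with respect to $\mu(X_j,\cdot)$. The chain rule for relative entropy gives $-\frac1n\log Ee^{\Phi_n}=\bar EA_n$, where
$$A_n=\frac p2W(X_n,1)+\frac1n\sum_{j<n}\Big[R_j+(p-1)\big(\langle a_j,v_j\rangle-H(X_j,a_j)\big)\Big].$$
Pass to a subsequence along which $\bar EA_n$ tends to its lower limit. We may assume that $\bar EA_n\le C$ along it. The inequality $\int f\,d\nu\le R(\nu\|\mu)+\log\int e^fd\mu$ yields
$$R_j\ge L(X_j,v_j),\qquad q\,\bar E\big[|Y_{j+1}|1_{\{|Y_{j+1}|\ge b\}}\mid\mathcal F_j\big]\le R_j+\psi(q,b).\tag{3.2}$$

*Step 2: choice of one trajectory.* Put
$$B_n=\frac1n\sum_{j<n}R_j,\qquad e_n=\max_{k\le n}\Big|\frac1n\sum_{j<k}(Y_{j+1}-v_j)\Big| .$$
Using (3.2) with $b=0$ and $q$ large gives $\bar EA_n\ge\bar EB_n/2-C$. Hence $\bar EB_n\le C$. Truncating the increments at level $b$ and applying Doob's inequality, we obtain
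$$\bar Ee_n\le\frac{2b}{\sqrt n}+\frac{2(C+\psi(q,b))}q .$$
Letting $n$, then $b$, then $q$ tend to infinity shows that $\bar Ee_n\to0$.

Since $q|v_j|\le R_j+\psi(q,0)$, we also have $A_n\ge B_n/2-C-Ce_n$ almost surely. Choose $K_n\to\infty$ with $K_n\bar Ee_n\to0$. For each $n$, fix an outcome at which these almost sure inequalities hold and $A_n+K_ne_n$ is at most its mean. At the chosen outcomes,
$$A_n\le\bar EA_n+o(1),\qquad B_n\le C,\qquad e_n\to0 .$$
The rest of the proof is deterministic.

*Step 3: passage to the limit.* Let $\nu_n=\frac1n\sum_{j<n}\delta_{(j/n,X_j,a_j,v_j)}$, a measure in the variables $(t,z,\alpha,v)$. Since $B_n\le C$ and $q|v_j|\le R_j+\psi(q,0)$ for every $q$, the variable $v$ is uniformly integrable under $\{\nu_n\}$. The other coordinates are bounded.

Along a further subsequence, $\nu_n$ therefore converges weakly to a measure $dt\,\nu_t(dz,d\alpha,dv)$. Define $\phi$ by $\phi(0)=x$ and $\dot\phi(t)=\int v\,d\nu_t$. Uniform integrability and $e_n\to0$ give $\max_j|X_j-\phi(j/n)|\to0$. By property (i), for almost every $t$ the measure $\nu_t$ is carried by $\{z=\phi(t),\ \alpha\in\mathcal T(\phi(t),t)\}$.

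The function $L$ is nonnegative and jointly lower semicontinuous. The function $\langle\alpha,v\rangle-H(z,\alpha)$ is continuous and has linear growth in $v$. It follows that
$$\liminf A_n\ge\frac p2W(\phi(1),1)+\int_0^1\!\!\int\Big[L(z,v)+(p-1)\big(\langle\alpha,v\rangle-H(z,\alpha)\big)\Big]d\nu_t\,dt.\tag{3.3}$$

*Step 4: the reflection inequality.* Let $w(t)=W(\phi(t),t)$, which is absolutely continuous. Fix $t\in(0,1)$ at which $\phi$ and $w$ are differentiable and the conclusions of Step 3 hold. We suppress the state $\phi(t)$ in $H$ and $L$. Applying (ii) along $\phi$ on both sides of $t$ gives $\dot w=r-2\langle\alpha,\dot\phi\rangle$. Hence
$$\langle\alpha,\dot\phi\rangle-H(\alpha)\ge-\dot w/2\quad\text{for every }\alpha\in\mathcal T(\phi(t),t).\tag{3.4}$$

Take $\rho$ from (3.1), with mean $\bar\alpha$. Use $L(v)\ge\langle\xi,v\rangle-H(\xi)$ with $\xi=p\bar\alpha-(p-1)\alpha$. For every $\alpha\in\mathcal T(\phi(t),t)$ this gives
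$$L(v)+(p-1)\big(\langle\alpha,v\rangle-H(\alpha)\big)\ge p\langle\bar\alpha,v\rangle-p\int H\,d\rho-c .$$
The right side is affine in $v$ and does not depend on $\alpha$. By (3.4), its integral against $\nu_t$ satisfies
$$p\int\big[\langle\alpha,\dot\phi\rangle-H(\alpha)\big]\rho(d\alpha)-c\ \ge\ -\frac p2\dot w-c .$$
Substitution in (3.3) yields $\liminf A_n\ge\frac p2W(x,0)-c$. ∎

### 3.2 Choosing the center of reflection

Inequality (3.1) asks for one $\rho$ that works for all tilts. Definition (2.5) supplies, for each $\rho$, one tilt that works. The two are connected by the KKM lemma [13]: if $S_1,\dots,S_K$ are closed subsets of a simplex with $K$ vertices, and the face spanned by any set $J$ of vertices is covered by $\{S_k:k\in J\}$, then $\bigcap_kS_k\ne\emptyset$.

**Lemma 3.2** *For every compact $\mathcal K$ there is a probability measure $\rho$ on $\mathcal K$ such that $\Gamma_p(\alpha,\rho)\le\kappa_p(\mathcal K)$ for all $\alpha\in\mathcal K$.*

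PROOF. For $m$ in the convex hull of $\mathcal K$, let $\hat H(m)$ be the maximum of $\int H\,d\rho$ over probability measures on $\mathcal K$ with mean $m$. By compactness, $\hat H$ is upper semicontinuous. Therefore the sets
$$S_\alpha=\big\{m\in\operatorname{conv}\mathcal K:\ H(pm-(p-1)\alpha)+(p-1)H(\alpha)-p\hat H(m)\le\kappa_p(\mathcal K)\big\}$$
are compact.

Let $J\subset\mathcal K$ be finite and $m\in\operatorname{conv}J$. By Carathéodory's theorem, $m$ is the mean of a measure $\rho$ whose support is an affinely independent subset of $J$. By (2.5), and since $\hat H(m)\ge\int H\,d\rho$, we have $m\in S_\alpha$ for some $\alpha\in J$.

Given $\alpha_1,\dots,\alpha_K\in\mathcal K$, pull the sets $S_{\alpha_k}$ back to the simplex of probability vectors by the mean map. The KKM lemma shows that they intersect. By compactness, all the $S_\alpha$ have a common point $m$. Any $\rho$ attaining $\hat H(m)$ has the required property. ∎

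### 3.3 Proofs of Theorem 2.2 and Corollary 2.3

The inequality in Theorem 2.2 follows from Proposition 3.1 and Lemma 3.2.

Case (a) is a special case of (b). In case (b), a measure $\rho$ in (2.5) has at most $r+1$ atoms. One of them, say $\alpha$, has mass at least $1/(r+1)\ge(p-1)/p$. Thus $p\rho-(p-1)\delta_\alpha$ is a probability measure with mean $p\bar\alpha-(p-1)\alpha$. Jensen's inequality for this measure is exactly $\Gamma_p(\alpha,\rho)\le0$.

In case (c), $H$ is quadratic with Hessian $Q\ge0$, and
$$\int\Gamma_p(\alpha,\rho)\,\rho(d\alpha)=\frac{p(p-2)}2\int\langle\alpha-\bar\alpha,Q(\alpha-\bar\alpha)\rangle\,\rho(d\alpha)\le0 .$$
So the minimum in (2.5) is nonpositive. ∎

For the corollary take $p=1+1/d$. The von Bahr–Esseen inequality [18] states that $E|\sum\xi_i|^p\le2\sum E|\xi_i|^p$ for independent centered variables and $1\le p\le2$. With $N$ samples it gives
$$E|\hat\theta_n/\theta_n-1|^p\le2^{p+1}N^{1-p}\,V^n_p/\theta_n^p .$$
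The last ratio is $e^{o(n)}$ by Theorem 2.2(a). ∎

## 4 Sharpness in the iid case

Write $S_m=Y_1+\dots+Y_m$. Fix a scheme and a finitely supported $\rho$ with mean $\bar\alpha$, and put $\bar H=\int H\,d\rho$. Let $\tilde P$ be the law under which step $j$ is tilted by $p\bar\alpha-(p-1)a_j$. Definition (2.4) gives
$$\Lambda_m^{p-1}e^{p\langle\bar\alpha,S_m\rangle-pm\bar H}=\exp\Big\{\sum_{j<m}\Gamma_p(a_j,\rho)\Big\}\,\frac{d\tilde P}{dP}\Big|_{\mathcal F_m}.\tag{4.1}$$

### 4.1 Piecewise affine solutions

PROOF OF THEOREM 2.4. (a) Let $\alpha_1,\dots,\alpha_K$ be the tilts and $W_1,\dots,W_K$ the affine pieces. Each $\exp\{-nW_k(X_j,j/n)/2\}$ is a martingale, so
$$1\le\theta_n(x)e^{nW(x,0)/2}\le K .$$
The upper bound on the loss now follows from Theorem 2.2.

Let $\rho$ have support $\{\alpha_k:k\in J\}$, and suppose that $W_k(x,0)=W(x,0)$ for $k\in J$. Since $W\le\sum\rho_kW_k$, equation (4.1) shows that every scheme satisfies
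$$V_p^n(x)\ge e^{-pnW(x,0)/2}\ \tilde E\exp\Big\{\sum_{j<n}\Gamma_p(a_j,\rho)\Big\}.\tag{4.2}$$

By affine independence, we can choose $x$ so that the pieces in $J$ agree at $(x,0)$ and the others exceed them by any prescribed $R>0$. For an unmollified scheme, $\tilde E|Y_j|\le C_1$ with $C_1$ independent of $R$. Thus $\max_j|X_j-x|\le2C_1$ with $\tilde P$-probability at least $1/2$. If $R$ is large, only tilts with index in $J$ are used on this event. Hence $\operatorname{Loss}_p(x)\ge\min_{k\in J}\Gamma_p(\alpha_k,\rho)$. Take the supremum over $\rho$.

(b) The upper bound follows from Case 2 of Section 2.2 and Theorem 2.2. For the lower bound, apply (a) to affinely independent subsets of the ball. The resulting $F$ is $\ell$-Lipschitz. Interchanging the two minima shows that (2.2) coincides with (2.1), with the same sets $\mathcal T$. ∎

**Remark 4.1** If all the pieces agree at $(x,0)$, then (4.2) gives $V_p^n(x)\ge\exp\{-pnW(x,0)/2+n\min_k\Gamma_p(\alpha_k,\rho)\}$ for every rule that selects its tilts from $\mathcal K$. So no switching rule, however it uses the history, avoids this loss.

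### 4.2 Smooth costs and probabilities

The obstruction is local, and so it extends to other terminal costs.

**Lemma 4.1** *Let $\rho$ have support $\{\alpha_1,\dots,\alpha_K\}$, with $\min_k\Gamma_p(\alpha_k,\rho)>0$, and put $\beta_k=DH(\alpha_k)$. Let $F$ be Lipschitz, or let it equal $0$ on a finite union of closed half-spaces and $\infty$ elsewhere. Suppose that $F+L$ has minimum $\gamma$, attained exactly at $\beta_1,\dots,\beta_K$.*

*Consider a scheme that, while $(X_j,j/n)$ is in a fixed neighborhood of $(0,0)$, uses either one of the $\alpha_k$ or a tilt $a$ for which $DH(a)$ is a minimizer in (2.2). Then there is $c>0$ such that*
$$\liminf\tfrac1n\log V^n_p(x)\ge-p\gamma+c$$
*for all $x$ near $0$.*

PROOF. Put $u_k(y,t)=F(\beta_k)+(1-t)L((\beta_k-y)/(1-t))$. These functions are smooth near $(0,0)$, and the derivatives of (2.3) show that
$$\sum_k\rho_ku_k(y,t)\le\gamma-\langle\bar\alpha,y\rangle+t\bar H+C(|y|^2+t^2).\tag{4.3}$$

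The minimum in (2.2) at $(y,t)$ is at most $u_1(y,t)$, which tends to $\gamma$ as $(y,t)\to(0,0)$. By lower semicontinuity and the superlinearity of $L$, the minimizers approach the set $\{\beta_k\}$. So there are $\eta,\kappa_0>0$ with the following property. On $\{|y|\le\eta,\ t\le\eta\}$ the $u_k$ are smooth, (4.3) holds, and the tilts used are bounded and satisfy $\Gamma_p(a,\rho)\ge\kappa_0$.

Fix a small $\tau>0$. Let $m=\lfloor\tau n\rfloor$ and $|x|\le\tau^2$. Put $g_n(y)=E[e^{-nF(X_n)}\mid X_m=y]$. The conditional Jensen inequality under the sampling law gives
$$V_p^n(x)\ge E\big[\Lambda_m^{p-1}g_n(X_m)^p\big].$$

Apply Cramér's lower bound along any convergent sequence of points $y$, using small balls around $\beta_k$. In the half-space case, intersect these balls with the interior of the target. This yields
$$g_n(y)\ge e^{-nu_k(y,\tau)-o(n)}$$
uniformly in $|y|\le\eta$, for each $k$. The same bound therefore holds with $\sum\rho_ku_k$ in place of $u_k$.

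Until the process leaves the neighborhood, $\tilde E[|Y_{j+1}|\mid\mathcal F_j]\le C_1$. By Markov's inequality for the stopped sum, the event $G=\{\max_{j\le m}|X_j|\le(2C_1+1)\tau\}$ has $\tilde P(G)\ge1/2$ when $\tau$ is small. Restricting the expectation to $G$ and using (4.3) and (4.1), we get
$$\liminf\frac1n\log V^n_p(x)\ge-p\gamma+\kappa_0\tau-C'\tau^2 ,$$
with $C'$ independent of $\tau$. Choose $\tau<\kappa_0/C'$. ∎

### 4.3 The critical moment

PROOF OF THEOREM 2.5(a). We show that the following statements are equivalent.

1. The optimal feedback has $\operatorname{Loss}_p=0$ for all $x$ and all Lipschitz $F$.
2. $\kappa_p(\mathcal K)=0$ for every compact $\mathcal K$.
3. Every section $C$ contains a translate of $-(p-1)C$.

Statement 3 is the inequality $p\le1+1/s(\mu)$. Theorem 2.4(b) shows that 1 implies 2.

*2 implies 3.* Let $C=\{\tilde H\le c\}$ be a section, where $\tilde H=H-\langle\beta,\cdot\rangle$. Apply Lemma 3.2 to $\partial C$, on which $\tilde H=c$. The conclusion reads $\tilde H(p\bar\alpha-(p-1)\alpha)\le c$ for all $\alpha\in\partial C$. By convexity, $p\bar\alpha-(p-1)C\subset C$.

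*3 implies 1.* By Proposition 3.1, it suffices to find for each compact $\mathcal K$ a measure $\rho$ on $\mathcal K$ with $\max_{\mathcal K}\Gamma_p(\cdot,\rho)\le0$. For probability measures $\rho,\lambda$ on $\mathcal K$, the function $\int\Gamma_p(\alpha,\rho)\lambda(d\alpha)$ is continuous, convex in $\rho$ and linear in $\lambda$. By the minimax theorem [16] it has a saddle point $(\rho,\lambda)$. Put
$$\beta=\int DH\big(p\bar\alpha-(p-1)\alpha\big)\lambda(d\alpha)\in U,\qquad\tilde H=H-\langle\beta,\cdot\rangle,\qquad c=\int\tilde H\,d\rho .$$

The derivative at $\rho$ in the direction of any point mass on $\mathcal K$ is nonnegative. This says that $\tilde H\le c$ on $\mathcal K$. The set $\{\tilde H\le c\}$ is a section or a single point. So by 3 there is $\xi$ with $\tilde H(\xi-(p-1)\alpha)\le c$ for all $\alpha\in\mathcal K$.

By the choice of $\beta$, the convex function $\xi'\mapsto\int\tilde H(\xi'-(p-1)\alpha)\lambda(d\alpha)$ has zero gradient at $p\bar\alpha$. Its value there is thus at most its value at $\xi$, which is at most $c$. Consequently
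$$\max_{\mathcal K}\Gamma_p(\cdot,\rho)=\int\Gamma_p(\alpha,\rho)\lambda(d\alpha)\le c+(p-1)c-pc=0 .$$

Finally, let $p>1+1/s(\mu)$. Then 2 fails, so some $\rho$ satisfies the first hypothesis of Lemma 4.1. Choose smooth functions $0\le\chi_k\le1$ with disjoint compact supports in $U$, with $\chi_k=1$ exactly at $\beta_k$. The function $F=-(L+1)\sum\chi_k$, extended by zero, is smooth and compactly supported. Moreover $F+L\ge-1$, with equality exactly at the $\beta_k$. Lemma 4.1 and the continuity of $W(\cdot,0)$ give $\operatorname{Loss}_p>0$ near $0$. ∎

PROOF OF THEOREM 2.5(b). If $d=1$ or $\mu$ is Gaussian, the sections are intervals or ellipsoids, and $s(\mu)=1$.

Conversely, let $d\ge2$ and $s(\mu)=1$. By the equivalence just proved, $\kappa_2$ vanishes identically. Write $Q_m$ and $T_m$ for the multilinear forms $D^2H(m)$ and $D^3H(m)$, with $Q_m(u)=Q_m(u,u)$ and $T_m(u)=T_m(u,u,u)$. Suppose that $\rho$ has mean $m$ and atoms $m+u_k$, where $u_k=O(\varepsilon)$. Taylor's formula gives, locally uniformly in $m$,
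$$\Gamma_2(m+u_k,\rho)=Q_m(u_k)-\sum_l\rho_lQ_m(u_l)-\frac13\sum_l\rho_lT_m(u_l)+O(\varepsilon^4).\tag{4.4}$$

Let $e,f$ be $Q_m$-orthonormal. Put $e_1=e$ and $e_{2,3}=-\frac12e\pm\frac{\sqrt3}2f$. These are $Q_m$-unit vectors with sum zero. Take $u_k=\varepsilon e_k$ and $\rho$ uniform. Then for each $k$ the right side of (4.4) equals
$$-\frac{\varepsilon^3}{12}\big[T_m(e,e,e)-3T_m(e,f,f)\big]+O(\varepsilon^4).\tag{4.5}$$
Since $\varepsilon$ may have either sign and $\kappa_2=0$, we conclude that
$$T_m(e,e,e)=3T_m(e,f,f)\quad\text{for all $m$ and all $Q_m$-orthonormal }e,f.\tag{4.6}$$
The appendix shows that (4.6) forces $\mu$ to be Gaussian. ∎

PROOF OF THEOREM 2.5(c). Let $y_0,\dots,y_d$ be the vertices and $\beta$ their average. Put $N(\alpha)=\max_i\langle\alpha,y_i-\beta\rangle$. The set $\Sigma=\{N\le1\}$ is a simplex, and
$$N-\log(d+1)\le H-\langle\beta,\cdot\rangle\le N .$$
The section $C$ at level $c>0$ therefore satisfies $c\Sigma\subset C\subset(c+\log(d+1))\Sigma$. Hence $s(C)\ge dc/(c+\log(d+1))$. Let $c\to\infty$. ∎

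## 5 Examples

In this section the initial state is $0$.

### 5.1 Example: Three Poisson counts

Let $Y$ have three independent Poisson coordinates of mean one, so that $H(\alpha)=\sum_i(e^{\alpha^{(i)}}-1)$. Let $\alpha_k$ be $-b$ times the $k$th coordinate vector, and put $u=e^{b/3}$. For $\rho$ uniform on the three tilts,
$$\Gamma_2(\alpha_k,\rho)=u+2u^{-2}-u^{-3}-2=\frac{(u-1)^3(u+1)}{u^3}=:\kappa .$$
For $\rho$ uniform on one or two tilts, $\Gamma_2$ vanishes on the support of $\rho$.

Take $b>0$ and $F(y)=b\min_ky_k$. Then $\kappa>0$ and $W(0,0)=2(1-u^{-3})$. Proposition 3.1 and Remark 4.1 show that the optimal feedback satisfies
$$\lim\frac1n\log V_2^n=\kappa-W(0,0)=u+2u^{-2}+u^{-3}-4 .$$
When $u\ge4$ the second moment tends to infinity, whereas that of plain Monte Carlo is at most one. Nevertheless $\operatorname{Loss}_{3/2}=0$ by Theorem 2.2(b), and subexponentially many samples suffice.

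The sign of $\kappa$ also decides two natural probabilities. For $P\{\min_kX_n^{(k)}\le e^{-b}\}$ with $b>0$, Lemma 4.1 shows that no rule for switching among the $\alpha_k$ is asymptotically optimal. For $P\{\max_kX_n^{(k)}\ge e^{-b}\}$ with $b<0$, we have $\kappa<0$. By Proposition 3.1, the subsolution of [10, Section 3.2.1] then gives an asymptotically optimal scheme without mollification.

### 5.2 Example: Estimating $P\{X_n\in A\}$ for three half-spaces

**Proposition 5.1** *In the iid case, suppose that $\xi=\langle e,Y-EY\rangle$ and $\zeta=\langle f,Y-EY\rangle$ are uncorrelated, have unit variance, and satisfy $E\xi^3\ne3E\xi\zeta^2$. For every small $\gamma>0$ there is a union $A$ of three half-spaces, each of rate $\gamma$, with the following property. Every scheme that switches among the three dominating tilts has $\operatorname{Loss}_2(0)>0$, and so does every scheme that follows the optimal feedback near $(0,0)$.*

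The hypothesis holds, for instance, if $d\ge2$, the coordinates are independent, and one of them has nonzero skewness.

PROOF. Replacing $e$ by $-e$ if necessary, assume $E\xi^3<3E\xi\zeta^2$. Define $e_1,e_2,e_3$ as in the proof of Theorem 2.5(b), and write $\gamma=\varepsilon^2/2$. Since $L(DH(re_k))=r^2/2+O(r^3)$, there are $r_k=\varepsilon+O(\varepsilon^2)$ such that $\alpha_k=r_ke_k$ and $\beta_k=DH(\alpha_k)$ satisfy $L(\beta_k)=\gamma$.

Let $m$ be the $Q_0$-circumcenter of the triangle $\alpha_1\alpha_2\alpha_3$, and let $\rho$ be given by its barycentric coordinates. Then $m=O(\varepsilon^2)$ and $\rho_k=1/3+O(\varepsilon)$. The vectors $u_k=\alpha_k-m$ have equal $Q_0$-length, and $Q_m=Q_0+O(\varepsilon^2)$. So (4.4) gives, for small $\varepsilon$,
$$\Gamma_2(\alpha_k,\rho)=\frac{\varepsilon^3}{12}\big[3E\xi\zeta^2-E\xi^3\big]+O(\varepsilon^4)>0 .$$

Let $A=\bigcup_k\{y:\langle\alpha_k,y-\beta_k\rangle\ge0\}$. The minimizers of $L$ on $A$ are exactly the $\beta_k$, and $P\{X_n\in A\}\le3e^{-n\gamma}$. Apply Lemma 4.1. ∎

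### 5.3 Example: The universal scheme

Consider the iid case, and let $\gamma>0$ satisfy $\{L\le\gamma\}\subset U$. The universal subsolution of [10, Section 4.7] is (2.1) with $c\equiv2\gamma$ and $\mathcal K=\{\alpha:L(DH(\alpha))=\gamma\}$. It satisfies the terminal condition for every $A\subset\{L\ge\gamma\}$. By Corollary 2.3, its unmollified scheme needs only subexponentially many samples for each such $A$ whose probability decays at rate $\gamma$.

If $\mu$ is spherically symmetric, the second moment is optimal as well. In that case $\mathcal K$ is a sphere about the origin, and $H$ is an increasing function of $|\alpha|$. Every $\rho$ in (2.5) has an atom with $\langle\alpha,\bar\alpha\rangle\ge|\bar\alpha|^2$. For this atom $|2\bar\alpha-\alpha|\le|\alpha|$, so $\kappa_2(\mathcal K)=0$. Thus the Gaussian characterization would be false if one tested only these schemes.

### 5.4 Example: A finite state Markov chain with two pieces

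For two pieces the reflection argument becomes an exact identity, and it applies outside the model of Section 2.1. Let $\{Y_j\}$ be an irreducible finite state chain and $X_{j+1}=X_j+g(Y_{j+1})/n$. Let $e^{H(\alpha)}$ and $r(\cdot;\alpha)>0$ be the eigenvalues and eigenvectors of [10, Section 2.1]. Suppose that $W=W_1\wedge W_2$ is a minimum of affine solutions with $W(\cdot,1)\le2F$. The processes
$$h^k_j=e^{-nW_k(X_j,j/n)/2}\,r(Y_j;\alpha_k),\qquad k=1,2,$$
are martingales. If $k_j$ is the index of a smallest piece at step $j$, the unmollified likelihood ratio obeys $\Lambda_{j+1}=\Lambda_jh_j^{k_j}/h^{k_j}_{j+1}$. Hence $\Lambda_jh^1_jh^2_j$ is a martingale.

Put $N_j=\Lambda_j(h_j^{k_j})^2$, and let $l$ be the index other than $k_j$. Then
$$N_{j+1}\le\Lambda_{j+1}(h^{k_j}_{j+1})^2+\Lambda_{j+1}(h^l_{j+1})^2 .$$
The first term has conditional mean $N_j$. The second is at most $C\Lambda_jh^1_jh^2_j$, because $h_j^l\le Ch_j^{k_j}$ and the one-step ratios are bounded above and below. Summing over $j$ gives
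$$V_2^n\le C\,EN_n\le C'n\,e^{-nW(0,0)} .$$
Together with Theorem 2.2, this shows that the examples in [10, Sections 4.2 and 4.3] are asymptotically optimal without mollification.

### 5.5 Summary

For the recursions considered here, a weak sense subsolution/control with the optimal initial value always gives a subexponential sample size. For nondegenerate random walks, the optimal feedback also has the optimal second moment rate for every Lipschitz cost precisely when the walk is one dimensional or Gaussian. Apart from Section 5.4, the upper bounds are logarithmic. Continuous time, reflecting boundaries and infinite horizons are not treated.

## 6 Appendix. Equation (4.6) implies that $\mu$ is Gaussian

Equation (4.6) says that the cubic form of affine differential geometry vanishes. The first part of the argument is the Maschke–Pick–Berwald theorem [15] in coordinates. The second part uses the fact that $e^H$ is entire.

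Restrict $H$ to any plane through the origin, call the restriction $h$, and denote partial derivatives by subscripts. At each point take a $D^2h$-orthonormal basis $e,f$. Define a linear form by $\lambda(e)=T(e,e,e)/3$ and $\lambda(f)=T(f,f,f)/3$. Applying (4.6) to $(e,f)$ and to $(f,e)$ gives
$$h_{ijk}=h_{ij}\lambda_k+h_{ik}\lambda_j+h_{jk}\lambda_i .\tag{6.1}$$
Contraction with the inverse Hessian shows that $\lambda=\frac14D\log\det D^2h$. In particular $\lambda$ is smooth and $\lambda_{ij}=\partial_j\lambda_i$ is symmetric.

Put $B_{ij}=\lambda_{ij}-\lambda_i\lambda_j$. Differentiate (6.1) in the direction $l$, use $h_{ijkl}=h_{ijlk}$, and substitute (6.1) again. The result is
$$h_{ik}B_{jl}+h_{jk}B_{il}=h_{il}B_{jk}+h_{jl}B_{ik}.$$
Choose linear coordinates in which $D^2h$ is the identity at the given point. The indices $(1,1,1,2)$ and $(1,2,1,2)$ give $B_{12}=0$ and $B_{11}=B_{22}$. Thus
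$$\lambda_{ij}=\lambda_i\lambda_j+\sigma h_{ij}$$
for a smooth scalar $\sigma$. Differentiating this identity and using $\lambda_{ijk}=\lambda_{ikj}$, we find
$$h_{ij}(\sigma_k-\sigma\lambda_k)=h_{ik}(\sigma_j-\sigma\lambda_j).$$
Taking $i=j\ne k$ in the same coordinates gives $\sigma_k=\sigma\lambda_k$.

Now take any line through the origin as the first coordinate axis. Along it, $q=h_{11}>0$ and $\lambda=\lambda_1$ satisfy
$$q'=3\lambda q,\qquad\lambda'=\lambda^2+\sigma q,\qquad\sigma'=\sigma\lambda .$$
For $y=q^{-2/3}$ these equations give
$$y'=-2\lambda y,\qquad y''=2(\lambda^2-\sigma q)y,\qquad y'''=0 .$$
So $y$ is a polynomial.

On the other hand $q=(M'/M)'$, where $M$ is the moment generating function of a one dimensional projection of $Y$. Since $M$ is entire, $q$ is meromorphic and all its poles have order two. The identity $q^2y^3=1$ extends to the complex plane. A zero of $y$ of order $j$ would then require $3j=4$, which is impossible. Hence $y$ is constant, and so is $q$. Every one dimensional projection of $Y$ is therefore Gaussian, and so is $\mu$. ∎
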